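\documentclass{scrartcl}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\ALG}{\textsc{Alg}\xspace}
\newcommand{\OPT}{\textsc{Opt}\xspace}
\newcommand{\ONL}{\textsc{Onl}\xspace}
\newcommand{\E}{\mathbf{E}}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Randomized Online $b$-Matching for Reconfigurable Datacenters:
A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optical switches let a datacenter link racks directly and move these links as
the traffic changes. In the underlying online problem, a node may have $b$
such links, changing a link costs~$\alpha$, and a request without a link pays
its distance in a fixed network, which is at most $\ell_{\max}$. Bienkowski,
Fuchssteiner and Schmid showed that the randomized competitive ratio, against
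an oblivious adversary with $a \le b$ links per node, is
$O((1+\ell_{\max}/\alpha) \cdot (1+\log (b/(b-a+1))))$. Their proof combines
two reductions with a theorem of Young on paging.

We prove this bound from first principles in about a page, with neither
reduction and without invoking any result on paging. Every node runs a marking
rule on its own capped counters, and one sum of these counters bounds both the
online and the optimal cost.

We also prove the logarithmic lower bound directly, for every $\alpha$, on
cliques with equal link lengths. If a request over an optical link has unit
cost rather than being free, this bound requires sufficiently long fixed
links.
\end{abstract}

\section{Introduction}\label{sec:intro}

Much of the traffic in a datacenter flows between a few pairs of racks, and
these pairs change over time. Reconfigurable optical networks exploit this by
giving busy pairs a direct link. Since ports are scarce and reconfiguration is
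costly, the network has to decide, without knowing future demand, which links
are worth setting up.

Bienkowski, Fuchssteiner, Marcinkowski and Schmid~\cite{BFMS} formalized this
task as online dynamic $b$-matching and showed that its deterministic
competitive ratio grows linearly in~$b$. Bienkowski, Fuchssteiner and
Schmid~\cite{BFS} then showed that randomization makes the growth logarithmic.
This paper gives a simpler proof of the latter result.

\subsection{The model}

\paragraph{Input.}
A connected weighted network on a finite set of nodes is fixed in advance. For
an unordered pair $e$ of nodes, $\ell_e$ is the distance between its
endpoints, and $\ell_{\max} = \max_e \ell_e$. The input $\sigma$ is a sequence
of pairs, called \emph{requests}.

\paragraph{Output and costs.}
An algorithm maintains a \emph{$b$-matching} $M$: a set of pairs in which every
node occurs at most $b$ times. In each \emph{step}, it first serves a request
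$e$, paying $c$ if $e \in M$ and $\ell_e$ otherwise. It may then change $M$,
paying $\alpha > 0$ for every addition and every removal. The model
of~\cite{BFS} is stated with $c = 1$, whereas its proofs, like the model
of~\cite{BFMS}, use $c = 0$. We cover both values. All algorithms start with
$M = \emptyset$; another initial matching would affect only the constant
$\beta$ below.

\paragraph{Online algorithms and the $(b,a)$-matching problem.}
Let $1 \le a \le b$ be integers, and let \OPT be an optimal offline algorithm
that maintains an $a$-matching. A randomized online algorithm \ONL that
maintains a $b$-matching is \emph{$\rho$-competitive} if
\[
  \E[\ONL(\sigma)] \le \rho \cdot \OPT(\sigma) + \beta
\]
for every fixed input $\sigma$, where $\beta$ does not depend on $\sigma$.
We write
\[
  \gamma = 1 + \frac{\ell_{\max}}{\alpha}
  \qquad\text{and}\qquad
  H = \sum_{j=b-a+1}^{b} \frac{1}{j}.
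\]
Comparison with an integral gives
$\ln \frac{b}{b-a+1} \le H \le 1 + \ln \frac{b}{b-a+1}$.

\subsection{Our contributions}

The main result of~\cite[Corollary~3]{BFS} is an
$O(\gamma \cdot (1+\log (b/(b-a+1))))$-competitive algorithm. (The additive
$1$ is implicit there; the logarithm vanishes for $a = 1$.) Its proof has three
layers. First, the input is thinned out to an instance with unit costs, and
both the online and the optimal cost are compared across the two instances.
Second, this instance is split into paging instances, one per node, which
requires rewriting the optimal solution so that it never bypasses a request.
Third, Young's bound for paging with a smaller offline cache~\cite{Young91} is
applied.

We obtain the ratio $4(\gamma+2)(1+H)$ for all networks and all values of
$\alpha$, $a$ and $b$ (Theorem~\ref{thm:upper}). Our point is that the first
two layers are unnecessary. The classical analysis of
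marking~\cite{Fiat,Young91} counts the new pages of a phase. We replace this
count by a real number~$X$: the traffic of the new pairs, measured in units of
$\alpha$ and capped at $1$ per pair. With this one change, the marking argument
applies to the original input and an unmodified \OPT, and it absorbs path
lengths, reconfiguration costs and bypassing at once. We give the argument in
full, including the step that produces the logarithm.

The lower bound of~\cite[Theorem~4]{BFS} likewise rests on a reduction and on
two external results~\cite{Epstein,Young91}. We replace these by a coupon
collector calculation on a clique with links of length~$\ell \ge 1$
(Theorem~\ref{thm:lower}). For every $\alpha$, it yields the bound
$\gamma H/16$ if $c = 0$, and the bound $H/17$ if $c = 1$ and
$\ell \ge (b+1)H$.

\subsection{Organization}

The algorithm and both proofs are in \S\ref{sec:algorithm}. The origins of the
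ideas we use are discussed in \S\ref{sec:relwork}, and \S\ref{sec:conclusion}
contains closing remarks.

\section{Algorithm and Analysis}\label{sec:algorithm}

Give each request to $e$ the \emph{weight} $w_e = \max\{\ell_e - c, 0\}$. This
is the amount that an optical link can save on it.

\subsection{Algorithm definition}

In algorithm \ALG, each node $v$ keeps a \emph{cache} of at most $b$ pairs
containing $v$, initially empty. It also keeps its own counter
$x_v(e) \in [0,1]$ for each pair $e$ containing $v$, initially $0$. The pair is
\emph{marked} at $v$ if $x_v(e) = 1$. After a request $e$ is served, each of
its two endpoints $v$ applies the following rules in order.
\begin{enumerate}
\item Set $x_v(e) \gets \min\{1,\; x_v(e) + w_e/\alpha\}$.
\item If $e$ is marked but not cached, insert it. If the cache is full, first
  evict its unmarked pair of lowest rank.
\item If $b$ pairs are marked, end the current \emph{phase} of $v$: reset all
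  counters of $v$ to $0$, and \emph{rank} the cached pairs by a fresh uniformly
  random permutation.
\end{enumerate}
As in~\cite{BFS}, $M$ consists of the pairs cached at both endpoints, so it is
a $b$-matching.

A marked pair stays marked and cached for the rest of the phase. Hence a
completed phase ends with exactly its $b$ marked pairs in the cache. Rule~2 is
well defined: at most $b-1$ pairs other than $e$ are marked, so a full cache
contains an unmarked pair, and every such pair has been there since the phase
began and thus has a rank.

The ranks never affect the counters. Therefore \emph{the counters, the phases,
and the cache at the start of each phase depend on the input alone}.

\subsection{Competitive ratio}

\begin{theorem}\label{thm:upper}
For every network, $\alpha > 0$, $c \in \{0,1\}$, $1 \le a \le b$, and every
input $\sigma$,
\[
  \E[\ALG(\sigma)] \le 4 (\gamma+2)(1+H) \cdot \OPT(\sigma).
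\]
In particular, \ALG is $O(\gamma \cdot (1+\log (b/(b-a+1))))$-competitive.
\end{theorem}

\begin{proof}
On a request $e$, every algorithm pays at least $\min\{\ell_e, c\}$, and a
further $w_e$ if $e$ is not in its matching. \ALG pays exactly this, as it
never caches a pair of weight $0$. The first term is common to \ALG and \OPT,
so it suffices to prove the bound when a request costs $w_e$ if $e \notin M$
and nothing otherwise.

We \emph{charge} node $v$ the weight of each request that contains $v$ and is
not in its cache, and $2\alpha$ for each insertion into its cache. The charges
cover the cost of \ALG: a pair outside $M$ is missing from the cache of an
endpoint, each addition to $M$ is caused by an insertion, and there are no more
removals than additions.

Fix a node $v$ and one of its phases, possibly the unfinished last one. From
now on we consider only pairs containing $v$. A pair is \emph{old} if it is
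cached at the start of the phase, and \emph{new} otherwise. Let $x(e)$ be the
final value of $x_v(e)$ in the phase, before any reset, and let
\[
  X = \sum_{e \text{ new}} x(e).
\]
Let $R$ be the number of old pairs evicted during the phase. The \emph{window}
of the phase consists of its steps and those of the preceding phase of $v$, if
there is one. Put $s = 0$ for the first phase and $s = b-a$ for all others. We
prove three inequalities.
\begin{enumerate}
\item The charge to $v$ in the phase is at most $(\gamma+2)\,\alpha\,(X+R)$.
\item $\E[R] \le s + HX$.
\item In the window, \OPT pays at least $\alpha\,(s+X)$ for pairs containing
  $v$.
\end{enumerate}

\paragraph{The first inequality.}
A pair $e$ that remains unmarked is not inserted, and its requests have total
weight $\alpha \, x(e)$. A pair that becomes marked contributes less than
$\alpha$ before the request that marks it, at most $\ell_{\max} + 2\alpha$ in
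that step, and nothing afterwards. In both cases, $e$ contributes at most
$(\gamma+2)\,\alpha\,x(e)$. An old pair that is never evicted contributes
nothing. It remains to sum over the new pairs and the $R$ evicted old ones.

\paragraph{The second inequality.}
In the first phase $R = 0$. In a later phase there are $b$ old pairs, and the
cache is full after every step. So the number of old pairs missing from the
cache equals the number of new pairs in it. The latter are marked, and hence
this number is at most~$X$.

List the old pairs as $e_1, \dots, e_b$: first those that are never marked in
the phase, then the others from the last marked to the first marked. Neither
this list nor $X$ depends on the ranks. If $e_j$ is evicted, it is unmarked at
that moment, and so are $e_1, \dots, e_{j-1}$. By Rule~2, those of them ranked
below $e_j$ are already missing, and they are still missing after the step, as
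is $e_j$. Thus the position of $e_j$ among $e_1, \dots, e_j$, in order of
increasing rank, is at most $X$. This position is uniform on
$\{1, \dots, j\}$, and therefore
\[
  \E[R] \le \sum_{j=1}^{b} \min\{1, X/j\} \le (b-a) + HX.
\]

\paragraph{The third inequality.}
Let $y(e) = 1$ for old pairs and $y(e) = x(e)$ for new ones. The old pairs were
marked in the preceding phase, so the requests to any pair $e$ in the window
have total weight at least $\alpha\,y(e)$. Let $S$ be the set of pairs
containing $v$ in the matching of \OPT at the start of the window. For
$e \notin S$, \OPT either adds $e$ during the window or pays for all these
requests. As $y(e) \le 1$, it pays at least $\alpha\,y(e)$ either way, and in
total at least
\[
  \alpha \sum_{e \notin S} y(e) \ge \alpha \Bigl( \sum_e y(e) - |S| \Bigr).
\]
In the first phase, $\sum_e y(e) = X$ and $S = \emptyset$. In any other,
$\sum_e y(e) = b + X$ and $|S| \le a$.

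\paragraph{Combining the inequalities.}
The expected charge to $v$ in the phase is at most
\[
  (\gamma+2)\,\alpha\,(X + s + HX) \le (\gamma+2)(1+H) \cdot \alpha\,(s+X).
\]
Sum this over all nodes and phases, and apply the third inequality. Each
payment of \OPT is counted at most four times: it concerns a pair with two
endpoints, and it lies in at most two windows of each.
\end{proof}

\subsection{Lower bound}

When $c = 1$, a lower bound has to assume something about the lengths, because
optical links save nothing on pairs at distance $1$. The next theorem makes
this dependence explicit.

\begin{theorem}\label{thm:lower}
Let $\alpha > 0$, $1 \le a \le b$, $d = b-a+1$ and $n = b+d$. On a clique with
$n+1$ nodes and links of length $\ell \ge 1$, every $\rho$-competitive
randomized algorithm satisfies
\[
  \rho \ge \left( \frac{16}{\gamma H} + \frac{c\,(b+1)}{\ell} \right)^{-1}.
\]
In particular, $\rho \ge \gamma H / 16$ if $c = 0$, and $\rho \ge H/17$ if
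$c = 1$ and $\ell \ge (b+1)H$. In both cases,
$\rho = \Omega(\log (b/(b-a+1)))$.
\end{theorem}

\begin{proof}
Fix a node $v$ and let $k = \lceil \alpha/\ell \rceil$, so that
$\gamma\alpha/2 \le \max\{\alpha,\ell\} \le k\ell < \alpha + \ell$. A
\emph{block} consists of $k$ requests to one pair, drawn independently and
uniformly from the $n$ pairs containing $v$. In a \emph{round}, we draw blocks
until $a$ distinct pairs have appeared in that round. The input consists of $N$
rounds. As $n - i \le 2(b-i)$ for $i < a$, the number $T$ of blocks satisfies
\[
  \E[T] = N \sum_{i=0}^{a-1} \frac{n}{n-i} \ge \frac{N n H}{2}.
\]

Whatever happened before a block begins, its pair is outside the online
matching with probability at least $d/n$. The algorithm then pays either $\ell$
for each request of the block, or $\ell$ for the first one and $\alpha$ for an
addition. Both amounts are at least $k\ell$, so its expected total cost is at
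least
\[
  L := \frac{d}{n} \cdot k\ell \cdot \E[T] \ge \frac{N d \alpha \gamma H}{4}.
\]

An offline algorithm can hold, in each round, exactly the $a$ pairs of that
round, after a start-up cost of at most $\ell + a\alpha$. Between two rounds it
replaces at most $n - a < 2d$ pairs, at cost $2\alpha$ each. Using
$n/d \le b+1$, we obtain
\[
  \E[\OPT(\sigma)] \le 4 d \alpha N + c k \, \E[T] + \ell + a\alpha
  \le \left( \frac{16}{\gamma H} + \frac{c\,(b+1)}{\ell} \right) L
      + \ell + a\alpha .
\]
The input is finite with probability $1$, and averaging the definition of
competitiveness over it gives $L \le \rho \cdot \E[\OPT(\sigma)] + \beta$.
Divide by $L$ and let $N \to \infty$.
\end{proof}

Only pairs containing $v$ are requested. The proof thus applies equally to a
star centered at~$v$, the network used in~\cite{BFS}, with $\gamma$ read as
$1 + \ell/\alpha$.

\section{Related Work}\label{sec:relwork}

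The closest work is~\cite{BFS}. Apart from the results themselves, we take from
it the rule that a pair is matched when both endpoints cache it. Algorithms for
degree-bounded sets of links were derived from paging earlier, in the
\emph{connection caching} model of Cohen, Kaplan and Zwick~\cite{CKZ}, where
every requested link has to be established. Sadeh and Kaplan~\cite{SK} study a
harder variant in which each link must also be assigned to a particular switch.

The deterministic algorithm of~\cite{BFMS} already uses counters with a
threshold and resets them when too many pairs at a node have reached it. There,
the two endpoints of a pair share one counter, so a reset at one node disturbs
its neighbors, and the analysis has to track this. Giving each endpoint its own
counter removes the interaction. Blocks of repeated requests appear in the
lower bounds of both~\cite{BFMS} and~\cite{BFS}.

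Marking an object once its accumulated cost reaches the cost of a move goes
back to the algorithm of Borodin, Linial and Saks for uniform task
systems~\cite{BLS}. Randomized marking for paging, its description by a random
permutation, and the harmonic estimate behind our second inequality are due to
Fiat et al.~\cite{Fiat}. Young~\cite{Young91} extended the upper and lower
bounds to a smaller offline cache, and our third inequality is a real-valued
version of his two-phase bound~\cite[Lemma~3.3]{Young94}. Caching with
bypassing and with rejection penalties was studied by Epstein et
al.~\cite{Epstein}. Our lower bound adapts the standard coupon collector
argument for paging~\cite[Chapter~13]{MR}.

\section{Conclusion}\label{sec:conclusion}

The logarithmic bound for online $(b,a)$-matching follows from one marking
argument, once new pairs are counted by their capped traffic. The reductions
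of~\cite{BFS} keep an independent use, which our proof does not replace: they
turn an arbitrary paging algorithm into a matching algorithm. We have not
optimized the constants, nor evaluated \ALG on traffic traces. It would also be
interesting to determine the competitive ratio for $c = 1$ and short fixed
paths, where Theorem~\ref{thm:lower} says little.

\end{document}
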